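\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\bL}{\mathbf L}
\newcommand{\bX}{\mathbf X}
\newcommand{\Fi}{\mathcal I}
\newcommand{\Nor}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Portmanteau Goodness-of-Fit Tests under Cancelling Roots,
Non-Invertibility and Long Seasonal Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The null distribution of residual autocorrelations in multi-seasonal
ARMA models is known for fixed periods, fixed lags and a fixed parameter at
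which the model is invertible and non-redundant. Seasonal data often put these
conditions in doubt. For Gaussian models and exact likelihood residuals, this
paper gives a finite-sample expansion of the residual autocorrelations that
needs none of them. It follows that the generalized Ljung--Box statistic on any
$k$ lags, up to a fixed fraction of the sample size $n$, is within
$C(k^{-1/2}+(k/n)^{1/2})\log n$ of its chi-squared reference distribution. The
bound is uniform over all periods and allows cancelling roots, moving average
roots on the unit circle, autoregressive roots polynomially close to it, and
orders selected from the data. The resulting requirement $k/\log^2n\to\infty$
is sharp: with $o(\log^2n)$ lags, a correctly specified ARMA$(2,2)$ model can
be rejected with probability tending to one. For well identified models we
also obtain a normal approximation that holds with few lags and few observed
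cycles, and has the classical limit as a special case.
\end{abstract}

\section{Introduction}

A portmanteau test judges a fitted time series model by adding up squared
residual autocorrelations over a set of lags. We study such tests for the
stationary multi-seasonal ARMA (mSARMA) model
\begin{equation}\label{model}
\prod_{i=0}^{n_s}\Phi_i(B^{S_i})\,Y_t=\prod_{i=0}^{n_s}\Theta_i(B^{S_i})\,\varepsilon_t .
\end{equation}
Here $B$ is the lag operator, the $\varepsilon_t$ are independent
$\Nor(0,\sigma^2)$ variables, $S_0=1$, and $S_1,\dots,S_{n_s}$ are the seasonal
periods. The polynomials $\Phi_i(\zeta)=1-\sum_{j\le P_i}\Phi_{i,j}\zeta^j$ and
$\Theta_i(\zeta)=1-\sum_{j\le Q_i}\Theta_{i,j}\zeta^j$, with $P_i+Q_i\ge1$ for
$i\ge1$, contain $\eta=\sum_i(P_i+Q_i)$ coefficients, collected in $\beta$.
For residuals $\hat e_1,\dots,\hat e_n$ and a set $\bL$ of $k$ positive lags, put
\[
\hat\rho_l=\frac{\sum_{t=l+1}^n\hat e_t\hat e_{t-l}}{\sum_{t=1}^n\hat e_t^2},
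\qquad
Q_{LB}(\bL)=n(n+2)\sum_{l\in\bL}\frac{\hat\rho_l^2}{n-l}.
\]
Grigoletto and Lisi (2026, Theorem 1) showed that, for a fixed stationary,
invertible and non-redundant model, an efficient estimator and a fixed $\bL$,
\begin{equation}\label{GL}
\sqrt n\,\hat\rho(\bL)\overset{d}{\longrightarrow}
\Nor\big(0,\ I_k-\bX_L\Fi^{-1}\bX_L^T\big).
\end{equation}
The matrices are recalled in Section 2. For roots away from the unit circle,
they pass from \eqref{GL} to a $\chi^2_{k-\eta}$ law for $Q_{LB}(\bL)$ through
the approximate identity $\bX_L^T\bX_L\approx\Fi$.

These conditions are restrictive for seasonal series. Differencing a stable
seasonal pattern puts moving average roots on the unit circle. Generous orders
produce roots that nearly cancel. A weekly period in hourly data may be a
sizeable fraction of $n$. We prove three results on these situations:
\begin{enumerate}
\item the first bounds the effect of estimation on the residual
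autocorrelations, and the error of the chi-squared approximation, with no
invertibility or identifiability condition and uniformly in the periods. It
validates the usual test for $\log^2n\ll k\ll n/\log^2n$;
\item the second extends \eqref{GL}, for well identified models, to periods and
lags proportional to $n$ and to $o(\sqrt n)$ lags at once;
\item the third shows that the threshold $\log^2n$ cannot be lowered.
\end{enumerate}
Section 2 reviews earlier work. Section 3 states the first two results and
Section 4 the third. Section 5 treats two examples and Section 6 concludes.
The proofs are in the appendices.

\section{Literature review}

\subsection{Portmanteau tests for regular models}

Let $\Psi_\beta(\zeta)=\prod_i\Theta_i(\zeta^{S_i})/\Phi_i(\zeta^{S_i})$ and, at
the true value $\beta_0$, write
$\psi_a(\zeta)=\partial\log\Psi_\beta(\zeta)/\partial\beta_a=\sum_{j\ge1}\psi_{a,j}\zeta^j$.
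The matrices in \eqref{GL} are
\[
\Fi_{ab}=\sum_{j\ge1}\psi_{a,j}\psi_{b,j},\qquad(\bX_L)_{la}=-\psi_{a,l}.
\]
Limits of this form originate with Box and Pierce (1970). McLeod (1978) covered
one seasonal factor, and the weights in $Q_{LB}$ are those of Ljung and Box
(1978). Francq, Roy and Zako\"{\i}an (2005) allowed uncorrelated but dependent
errors, as did Boubacar Ma\"{\i}nassara and Ilmi Amir (2019) for seasonal
models. With fixed lags the limit of $Q_{LB}$ is a weighted sum of chi-squared
variables and only approximately $\chi^2_{k-\eta}$; see Ljung (1986) and Hallin
and Liu (2022). Ansley and Newbold (1979) examined finite samples by simulation.

Hong (1996) obtained a normal limit for kernel-weighted statistics with an
increasing number of lags. Shao (2011) extended it to dependent errors and to
ARMA residuals, with roots kept at a fixed distance from the unit circle. All
these limit theorems expand the residuals around a consistently estimated
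parameter.

\subsection{Likelihood inference for irregular models}

When roots cancel, no consistent estimator exists and the likelihood ratio has
a non-standard behaviour (Hannan, 1982; Dacunha-Castelle and Gassiat, 1999).
Moving average unit roots also need a theory of their own (Davis and Song,
2011). We are not aware of an earlier result on the Ljung--Box test that is
uniform over these cases.

Our argument works with the residuals and does not try to locate the parameter.
It combines the square root of the likelihood ratio with a union bound. This
device is classical (Wong and Shen, 1995), and Ziemann (2024) gives a related
information-theoretic analysis of autoregressions without stability. We join it
to a determinant inequality for triangular maps, an idea that goes back to
Knothe (1957).

\section{Uniformly valid portmanteau tests of goodness-of-fit}

Call $a$ an inverse root of a polynomial if $1-a\zeta$ is one of its factors.
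For $0<\delta\le1/2$, let $\mathcal B_\delta$ be the set of all $\beta$ such that
the inverse roots of each $\Phi_i$ have modulus at most $1-\delta$ and those of
each $\Theta_i$ have modulus at most $1$. Common roots and zero leading
coefficients are allowed. The number $\delta$ may depend on $n$, and we set
\[
\Lambda=\log(n/\delta).
\]
Thus $\Lambda$ is of order $\log n$ whenever $\delta\ge n^{-A}$ for a fixed $A$.

Let $\sigma^2\Gamma_\beta$ be the covariance matrix of $Y=(Y_1,\dots,Y_n)^T$, let
$\Sigma_0$ be its true value, and let
$\ell(\Sigma)=-\frac12\log\det\Sigma-\frac12Y^T\Sigma^{-1}Y$. A \emph{fit} is a
measurable choice of periods in $\{1,\dots,n\}$ and of
$\hat\beta\in\mathcal B_\delta$. It determines
$\hat\sigma^2=Y^T\Gamma_{\hat\beta}^{-1}Y/n$ and
$\hat\Sigma=\hat\sigma^2\Gamma_{\hat\beta}$. We call it \emph{admissible} if
\begin{equation}\label{adm}
\ell(\hat\Sigma)\ge\ell(\Sigma_0)-\eta\Lambda .
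\end{equation}
Maximum likelihood over any compact subset of $\mathcal B_\delta$ containing
$\beta_0$ is admissible, with the periods either known or estimated. So is
maximum likelihood after AIC or BIC selection among the submodels of lower order.

Write $\hat\Sigma=\hat R\hat R^T$ and $\Sigma_0=R_0R_0^T$, where $\hat R$ and
$R_0$ are lower triangular with positive diagonal. Throughout, the residuals are
the standardized prediction errors of the exact likelihood, as computed by the
Kalman filter:
\[
\hat e=\hat R^{-1}Y,\qquad\text{to be compared with}\qquad e=R_0^{-1}Y\sim\Nor(0,I_n).
\]
Residuals from a recursion started at zero would not serve. For
$Y_t=\varepsilon_t-\varepsilon_{t-S}$ they repeat the presample errors in every
cycle, even at the true parameter. Let $\hat z$ and $z$ have the coordinates
\[
\hat z_l=\frac{n\,\hat\rho_l}{\sqrt{n-l}},\qquad
z_l=\frac1{\sqrt{n-l}}\sum_{t=l+1}^ne_te_{t-l}\qquad(l\in\bL).
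\]
Then $Q_{LB}(\bL)=(1+2/n)|\hat z|^2$, where $|\cdot|$ is the Euclidean norm, and
the law of $z$ does not depend on the model. We fix $\tau\in(0,1)$ and always
assume that $\bL$ is non-random and that its lags are at most $(1-\tau)n$.

\begin{theorem}\label{T1}
There is a constant $C$, depending only on $\eta$ and $\tau$, such that the
following holds for all $n$ and $\delta$, all true periods in $\{1,\dots,n\}$,
all $\beta_0\in\mathcal B_\delta$ and $\sigma>0$, every admissible fit and every
$\bL$.
\begin{enumerate}
\item[(a)] With probability at least $1-C/n$, we have $\hat z=z+x+w$, where
\[
|x|^2\le C\Lambda,\qquad|x^Tz|\le C\Lambda\big(1+\sqrt{k\Lambda/n}\big),\qquad
\max_{l\in\bL}|w_l|\le C\Lambda/\sqrt n .
\]
\item[(b)] If $k>\eta$, then
\[
\sup_u\Big|\PP\{Q_{LB}(\bL)\le u\}-\PP\{\chi^2_{k-\eta}\le u\}\Big|
\le C\Lambda\left(\frac1{\sqrt k}+\sqrt{\frac kn}\right).
\]
\end{enumerate}
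\end{theorem}

The proof is in Appendix A. The vector $x$ is the estimation effect, which in
\eqref{GL} produces the term $\bX_L\Fi^{-1}\bX_L^T$. In general it need not be
Gaussian. However, for $k\le n/\Lambda$ it moves the statistic by only
$O(\Lambda)$, while the statistic fluctuates on the scale $\sqrt k$. The lags
may be any mixture of short-term and seasonal ones, and the impulse responses
need not be small outside $\bL$.

\subsection{Portmanteau tests with few lags and long periods}

For a well identified model the estimation effect can be computed, so that few
lags suffice. Consider a sequence of models of fixed orders, in which the known
periods, $\beta_0$ and $\bL$ may all change with $n$. Let $\hat\beta$ be the
maximum likelihood estimator on a compact set $\mathcal K$. We assume the
following for some fixed $c_0\in(0,1/2]$.

\medskip\noindent
\textbf{Condition R.} On $\mathcal K$, all inverse roots of the $\Phi_i$ and
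$\Theta_i$ have modulus at most $1-c_0$. The set $\mathcal K$ contains the ball
of radius $c_0$ around $\beta_0$. The model autocorrelations $\rho_\beta(h)$ satisfy
\begin{equation}\label{ident}
\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)\{\rho_\beta(h)-\rho_{\beta_0}(h)\}^2
\ge c_0^2\,|\beta-\beta_0|^2\qquad(\beta\in\mathcal K).
\end{equation}

Put $D_a=\sigma^2R_0^{-1}(\partial\Gamma_\beta/\partial\beta_a)R_0^{-T}$ at
$\beta=\beta_0$ and $K_a=D_a-n^{-1}(\tr D_a)I_n$. Define
\[
(\Fi_n)_{ab}=\frac{\tr(K_aK_b)}{2n},\qquad
(\bX_n)_{la}=-\frac{\sum_{t=l+1}^n(K_a)_{t,t-l}}{\sqrt{n(n-l)}},\qquad
V_n=I_k-\bX_n\Fi_n^{-1}\bX_n^T .
\]

\begin{theorem}\label{T2}
Assume Condition R.
\begin{enumerate}
\item[(a)] If $k^2/n\to0$, there are vectors $Z_n\sim\Nor(0,V_n)$, on a possibly
enlarged probability space, such that $|\hat z-Z_n|\to0$ in probability.
\item[(b)] If the largest period and the largest lag are $o(n)$, then
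$\Fi_n-\Fi$ and $\bX_n-\bX_L$ tend to zero in operator norm.
\end{enumerate}
\end{theorem}

For a fixed model, \eqref{ident} holds for some $c_0$ and all large $n$ if
$\beta_0$ is identified in $\mathcal K$ and $\Fi$ is non-singular. Indeed, the
map $\beta\mapsto\rho_\beta\in\ell^2$ then has an injective derivative at
$\beta_0$, its tails are geometrically small, and compactness deals with the
points away from $\beta_0$. Hence Theorem~\ref{T2} contains the limit
\eqref{GL} for exact likelihood residuals.

Following Ljung (1986), critical values can be taken from the estimated
covariance matrix. Together, the two theorems justify this for few and for many
lags.

\begin{corollary}\label{C1}
Let $\hat V_n$ be $V_n$ evaluated at $\hat\beta$, and let $\hat q$ be the
$1-\alpha$ quantile of the squared norm of a $\Nor(0,\hat V_n)$ vector. Under
Condition R, $\PP\{Q_{LB}(\bL)>\hat q\}\to\alpha$ whenever
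$\eta<k=o(n/\log^2n)$.
\end{corollary}

Both statements are proved in Appendix B.

\section{How $k$ must grow with $n$}

One might expect $k\to\infty$ to be enough in Theorem~\ref{T1}(b), since only
$\eta$ coefficients are estimated. This is false, even without seasonal factors.

\begin{theorem}\label{T3}
Fit an ARMA$(2,2)$ model by maximum likelihood on $\mathcal B_\delta$, with
$\delta=n^{-1/100}$. Let the data follow
$Y_t=\varepsilon_t+n^{-1/2}\mu_n\varepsilon_{t-1}$, where $\mu_n^2=(\log n)/1600$.
If $1\in\bL$ and $4<k\le\log^3n$, then
\[
\frac{Q_{LB}(\bL)-k-\mu_n^2}{\sqrt{2k+4\mu_n^2}}\overset{d}{\longrightarrow}\Nor(0,1).
\]
Consequently, the rejection probability of the level $\alpha$ test based on
$\chi^2_{k-4}$ tends to $1$ if $k/\log^2n\to0$. It tends to a limit larger than
$\alpha$ if $k/\log^2n$ has a finite positive limit.
\end{theorem}

Take this model with $\bL=\{1,\dots,k\}$ and $4<k=o(n/\log^2n)$.
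Theorems~\ref{T1} and~\ref{T3}, applied along subsequences, show that the largest
rejection probability over $\mathcal B_\delta$ tends to $\alpha$ \emph{if and
only if} $k/\log^2n\to\infty$. Excluding exactly redundant parameters does not
help. For each $n$ the law of $Y$ is continuous in $\beta$ in total variation,
so Theorem~\ref{T3} also holds along a sequence of invertible, non-redundant
ARMA$(2,2)$ models.

The mechanism, made precise in Appendix C, is a competition for the four
coefficients. They can describe the weak correlation at lag one or a narrow
spurious spectral peak, but not both. The best peak gains a multiple of $\log n$
in likelihood and is preferred, so the true correlation stays in the residuals.
That superfluous roots drift towards the unit circle is known from Hannan
(1982). The point here is that they can displace a component that is present.

\section{An application to models with few seasonal cycles}

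The traffic series of Grigoletto and Lisi (2026) has $1344$ observations and a
period of $168$, and it is tested at lags up to $840$. Theorem~\ref{T2} is
designed for such proportions. Consider the double airline specification for a
differenced series,
\[
Y_t=(1-b_0B)(1-b_1B^{S_1})(1-b_2B^{S_2})\varepsilon_t,\qquad
S_1\ge3,\quad2S_1+3\le S_2\le n/2 .
\]
The numbers $j_0+j_1S_1+j_2S_2$ with $j_i\in\{-1,0,1\}$ are distinct, so
$\rho_\beta(S_i)=-b_i/(1+b_i^2)$ for $i=0,1,2$. These three lags alone give
\eqref{ident} on any cube $|b_i|\le b<1$. Condition R therefore holds at each
interior point, uniformly in the periods. Two cycles of the longest period are
enough.

The new covariance matrix is needed in this regime. Take
$Y_t=\Phi Y_{t-S}+\varepsilon_t$ with $n=TS$, $T\ge2$, $\bL=\{S\}$, $\sigma=1$ and
$v=(1-\Phi^2)^{-1}$. Then $e_t=Y_t/\sqrt v$ in the first cycle and
$e_t=Y_t-\Phi Y_{t-S}$ afterwards. Differentiating gives
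\[
\Fi_n=\frac{T-1}{T}\,v\Big(1+\frac{2\Phi^2v}{T}\Big),\qquad
\bX_n^2=\frac{(T-2+\sqrt v)^2}{T(T-1)} .
\]
For $T=3$, $\Phi=0.8$ and $S\to\infty$, the limiting variances of $\hat z_S$ and
$\sqrt n\,\hat\rho_S$ are $0.707$ and $0.471$. Formula \eqref{GL} gives $0.64$.

\section{Concluding remarks}

The generalized Ljung--Box test keeps its asymptotic level uniformly over
Gaussian mSARMA models, with arbitrary periods and without invertibility or
identifiability, when $\log^2n\ll k\ll n/\log^2n$ and $\delta\ge n^{-A}$. The
lower limit cannot be improved in general. With fewer lags,
Corollary~\ref{C1} gives a valid test for well identified models.

We do not claim that the upper limit on $k$ is sharp. The constants have not
been optimized, so the results give orders of magnitude and no numerical rule
for choosing $k$. Gaussianity, which Grigoletto and Lisi also assume, is used in
an essential way, and the results on dependent errors cited in Section 2 are not
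contained in ours. The statistic of Monti (1994) is not treated.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ansley, C.F. and Newbold, P. (1979). On the finite sample distribution of residual autocorrelations in autoregressive-moving average models. \emph{Biometrika} 66, 547--553.

Boubacar Ma\"{\i}nassara, Y. and Ilmi Amir, A. (2019). Distribution of residual autocorrelations for multiplicative seasonal ARMA models with uncorrelated but non-independent error terms. arXiv:1902.03000.

Box, G.E.P. and Pierce, D.A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.} 27, 1178--1209.

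Davis, R.A. and Song, L. (2011). Unit roots in moving averages beyond first order. \emph{Ann. Statist.} 39, 3062--3091.

Francq, C., Roy, R. and Zako\"{\i}an, J.-M. (2005). Diagnostic checking in ARMA models with uncorrelated errors. \emph{J. Amer. Statist. Assoc.} 100, 532--544.

Garcia, S.R., Mashreghi, J. and Ross, W.T. (2016). \emph{Introduction to Model Spaces and their Operators}. Cambridge University Press.

Grigoletto, M. and Lisi, F. (2026). Portmanteau goodness-of-fit tests in the presence of simple, mixed, and multiple seasonal autocorrelation. arXiv:2609.32381.

Hallin, M. and Liu, H. (2022). Center-outward rank- and sign-based VARMA portmanteau tests: Chitturi, Hosking, and Li--McLeod revisited. arXiv:2208.12143.

Hannan, E.J. (1982). Testing for autocorrelation and Akaike's criterion. \emph{J. Appl. Probab.} 19A, 403--412.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.

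Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Knothe, H. (1957). Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4, 39--52.

Ljung, G.M. (1986). Diagnostic testing of univariate time series models. \emph{Biometrika} 73, 725--730.

Ljung, G.M. and Box, G.E.P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.

McLeod, A.I. (1978). On the distribution of residual autocorrelations in Box--Jenkins models. \emph{J. Roy. Statist. Soc. B} 40, 296--302.

Monti, A.C. (1994). A proposal for a residual autocorrelation test in linear models. \emph{Biometrika} 81, 776--780.

Nourdin, I., Peccati, G. and R\'eveillac, A. (2010). Multivariate normal approximation using Stein's method and Malliavin calculus. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 45--58.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.

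Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27, 312--343.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

Ziemann, I. (2024). A short information-theoretic analysis of linear auto-regressive learning. arXiv:2409.06437.
\par}

\section*{Appendix A}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.
Positive constants $c,C$ may change from line to line and depend only on $\eta$
and $\tau$. By rescaling we take $\sigma=1$. Let $J$ be the $n\times n$ matrix
with ones on the first subdiagonal and zeros elsewhere, and put
\[
A_l=\frac{J^l+(J^l)^T}{2\sqrt{n-l}} .
\]
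Since $|\hat e|^2=n$, we have $\hat z_l=\hat e^TA_l\hat e$ and $z_l=e^TA_le$.
Moreover $\tr A_l=0$, $\|A_l\|\le(\tau n)^{-1/2}$, and the matrices $\sqrt2A_l$
are orthonormal for the Frobenius inner product. We use three published results.
\begin{itemize}
\item[(F1)] For every real matrix $M$ and $u>0$, with probability at least
$1-2\exp(-u)$,
\[
|e^TMe-\tr M|\le C(\|M\|_F\sqrt u+\|M\|u)
\]
(Rudelson and Vershynin, 2013, Theorem 1.1).
\item[(F2)] Let $g$ be a polynomial and $s^2=\Var g(e)>0$. The total variation
distance between $g(e)$ and the normal law with the same mean and variance is at
most
$2\sqrt5\,s^{-2}(\E|\nabla g|^4)^{1/4}(\E\|\nabla^2g\|^4)^{1/4}$
(Chatterjee, 2009, Theorem 2.2).
\item[(F3)] Let $F_i=e^TM_ie-\tr M_i+\xi_i$, where the $M_i$ are symmetric and
$\xi$ is a centred, possibly degenerate, Gaussian vector independent of $e$. If
$V=\Cov F$ is non-singular, the $L^1$ Wasserstein distance satisfies
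\[
d_W(F,\Nor(0,V))\le\|V^{-1}\|\,\|V\|^{1/2}\Big(8\sum_{i,j}\|M_iM_j\|_F^2\Big)^{1/2}.
\]
This is Theorem 3.5 of Nourdin, Peccati and R\'eveillac (2010), together with
$\Var(2e^TM_iM_je)\le8\|M_iM_j\|_F^2$.
\end{itemize}
Below, \emph{triangular} means lower triangular with positive diagonal. For
triangular $G$ put
\[
\LR(G)=\log\det G-\tfrac12|Ge|^2+\tfrac12|e|^2 .
\]
With $\hat G=\hat R^{-1}R_0$ we have $\hat e=\hat Ge$ and
$\LR(\hat G)=\ell(\hat\Sigma)-\ell(\Sigma_0)$.

\begin{lemma}\label{LA}
Every triangular matrix $G$ satisfies
\[
\text{\rm(i)}\ \ \|G-I\|_F^2\le\frac{\|GG^T-I\|_F^2}{\lambda_{\min}(GG^T)},\qquad
\text{\rm(ii)}\ \ \E\exp\big\{\tfrac12\LR(G)+\tfrac18|Ge-e|^2\big\}\le1 .
\]
\end{lemma}

\begin{proof}
(i) Let $\lambda_j$ be the eigenvalues of $GG^T$. Apply
$(g-1)^2\le g^2-1-2\log g$ to the diagonal entries, and then
$\log\lambda\ge1-1/\lambda$:
\[
\|G-I\|_F^2\le\|G\|_F^2-n-2\log\det G=\sum_j(\lambda_j-1-\log\lambda_j)
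\le\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}.
\]
(ii) By the parallelogram law the expectation equals
\[
\frac{\sqrt{\det G}}{(2\pi)^{n/2}}\int_{\mathbb R^n}\exp\big\{-\tfrac18|(I+G)u|^2\big\}\,du
=\prod_{t=1}^n\frac{2\sqrt{G_{tt}}}{1+G_{tt}}\le1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{LB}
There is a non-random set $\mathcal G$ of triangular matrices, with
$\log\#\mathcal G\le C\Lambda$, that has the following property. Whenever
$n/2\le|e|^2\le2n$, some $G\in\mathcal G$ satisfies $\|G-\hat G\|_F\le n^{-3}$
and $\LR(G)\ge-C\Lambda$.
\end{lemma}

\begin{proof}
Put $\nu=n/\delta$. The matrix $\Gamma_\beta$ is Toeplitz with symbol
$f_\beta=|\Psi_\beta|^2$. On the unit circle, the numerator and denominator of
$f_\beta$ are at most $4^\eta$, and the denominator is at least $\delta^{2\eta}$.
Hence, for given periods,
\begin{equation}\label{lip}
\|\Gamma_\beta\|\le C\delta^{-2\eta},\qquad
\|\Gamma_\beta-\Gamma_{\beta'}\|\le C\delta^{-4\eta}|\beta-\beta'| .
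\end{equation}
Let $\widetilde\Theta(\zeta)=\prod_i\Theta_i(\zeta^{S_i})$. Apply Parseval's
identity to $\widetilde\Theta(\zeta)\sum_tu_t\zeta^t$ and keep only the
coefficients of $\zeta,\dots,\zeta^n$. This gives
$u^T\Gamma_\beta u\ge4^{-\eta}|\widetilde\Theta(J)u|^2$. Since $J^n=0$, we have
$\|(I-bJ^S)^{-1}\|\le n$ for $|b|\le1$. Therefore
$\lambda_{\min}(\Gamma_\beta)\ge(2n)^{-2\eta}$. It follows that
$\hat\sigma^2\in[\nu^{-C},\nu^C]$ on the stated event.

There are at most $n^\eta$ vectors of periods. For each, take a $\nu^{-C'}$-net
of the bounded set $\mathcal B_\delta\times[\nu^{-C},\nu^C]$, with cardinality
bounded by a power of $\nu$. Each net point defines a covariance matrix
$\Sigma=RR^T$ with $R$ triangular. Let $\mathcal G$ consist of the matrices
$R^{-1}R_0$.

For the point nearest to the fit, $G=H\hat G$ with $H=R^{-1}\hat R$, and
$HH^T-I=R^{-1}(\hat\Sigma-\Sigma)R^{-T}$. By \eqref{lip} and Lemma~\ref{LA}(i),
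$\|H-I\|_F\le\nu^{C-C'}$ for large $C'$, where $C$ does not depend on $C'$. Also
$\|\hat G\|\le\nu^C$. A large $C'$ thus gives $\|G-\hat G\|_F\le n^{-3}$ and
$|\log\det H|\le1$. As $|\hat Ge|^2=n$, we get $|\LR(G)-\LR(\hat G)|\le C$, and
\eqref{adm} completes the proof.
\end{proof}

\begin{lemma}\label{LC}
Let $W=R_0^{-1}\hat\Sigma R_0^{-T}-I$. With probability at least $1-C/n$:
\begin{enumerate}
\item[(i)] the expansion in Theorem~\ref{T1}(a) holds;
\item[(ii)] $\|W\|_F\le C(1+\|W\|)\sqrt\Lambda$;
\item[(iii)] if $\|W\|\le1/2$, then $\|\hat G-I\|_F^2\le C\Lambda$ and
$\max_{l\in\bL}|\hat z_l-z_l+\tr(A_lW)|\le C\Lambda/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (localization).} For $G\in\mathcal G$ write $\Delta=G-I$. We have
$\E\exp(-|\Delta e|^2/2)=\det(I+\Delta^T\Delta)^{-1/2}$. Apply Markov's
inequality to this identity and to Lemma~\ref{LA}(ii). With probability at least
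$1-2/n$, every $G\in\mathcal G$ satisfies
\begin{align*}
\tfrac12\LR(G)+\tfrac18|\Delta e|^2&\le\log(n\,\#\mathcal G),\\
\tfrac12\log\det(I+\Delta^T\Delta)-\tfrac12|\Delta e|^2&\le\log(n\,\#\mathcal G).
\end{align*}
The event in Lemma~\ref{LB} has probability at least $1-8/n$. On the
intersection, the matrix supplied by that lemma satisfies
\begin{equation}\label{loc}
|\Delta e|^2\le C\Lambda,\qquad\log\det(I+\Delta^T\Delta)\le C\Lambda .
\end{equation}

\emph{Step 2 (concentration).} Let $\mathcal G'$ be the non-random subset of
$\mathcal G$ defined by the second inequality in \eqref{loc}. For
$G\in\mathcal G'$, let $\Pi$ be the orthogonal projection on the left singular
vectors of $\Delta$ whose singular values exceed one. Put
$\Delta_0=(I-\Pi)\Delta$. Since $\min(1,s^2)\le\log(1+s^2)/\log2$,
\begin{equation}\label{split}
\operatorname{rank}\Pi+\|\Delta_0\|_F^2\le C\Lambda,\qquad\|\Delta_0\|\le1 .
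\end{equation}
Set $x_l=2\tr(A_l\Delta_0)$. Bessel's inequality gives
$|x|^2\le2\|\Delta_0\|_F^2\le C\Lambda$. Now apply (F1), with
$u=\log(n^2\#\mathcal G)\le C\Lambda$, to the matrices $A_l\Delta_0$,
$A_l\Pi A_l$ and $\sum_lx_lA_l$. The last one has trace zero, Frobenius norm at
most $|x|$ and operator norm at most $C|x|\sqrt{k/n}$. With probability at least
$1-6/n$, for all $G\in\mathcal G'$ and $l\in\bL$,
\begin{equation}\label{conc}
|2e^TA_l\Delta_0e-x_l|\le\frac{C\Lambda}{\sqrt n},\quad
|\Pi A_le|^2\le\frac{C\Lambda}n,\quad
|x^Tz|\le C\Lambda\big(1+\sqrt{k\Lambda/n}\big).
\end{equation}

\emph{Step 3 (conclusion).} Take $G$ from Lemma~\ref{LB}. Then
$|\hat z_l-(Ge)^TA_lGe|\le Cn^{-2}$ and
\[
(Ge)^TA_lGe=z_l+2e^TA_l\Delta_0e+2(\Pi A_le)^T\Delta e+(\Delta e)^TA_l\Delta e .
\]
By \eqref{loc} and \eqref{conc}, the right side is
$z_l+x_l+O(\Lambda/\sqrt n)$. This proves (i).

Let $H=\hat G^{-1}$, so that $HH^T=I+W$. We have
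\[
H-I=\Pi(H-I)-(I-\Pi)(\hat G-I)H,
\]
so \eqref{split} gives $\|H-I\|_F\le C(1+\|H\|)\sqrt\Lambda$. Part (ii) follows
from $W=(H-I)H^T+(H-I)^T$ and $\|H\|^2\le1+\|W\|$.

If $\|W\|\le1/2$, then $\|\Delta\|\le3$. By \eqref{split},
$\|\hat G-I\|_F^2\le C\Lambda$ and $|\tr(A_l\Pi\Delta)|\le C\Lambda/\sqrt n$. Hence
$x_l=\tr\{A_l(\hat G+\hat G^T-2I)\}+O(\Lambda/\sqrt n)$. Since
$\hat G^T\hat G=(I+W)^{-1}$,
\[
\hat G+\hat G^T-2I=-W+W^2(I+W)^{-1}-(\hat G-I)^T(\hat G-I).
\]
The last two matrices are positive semidefinite with trace at most $C\Lambda$.
Their traces against $A_l$ are therefore $O(\Lambda/\sqrt n)$, which proves (iii).
\end{proof}

\begin{lemma}\label{LD}
The variable $|z|^2$ has mean $k$ and variance $s^2\in[2k,\,2k+Ck^2/n]$. Its
total variation distance from $\Nor(k,s^2)$ is at most $C\log n/\sqrt k$.
\end{lemma}

\begin{proof}
The $z_l$ are centred and orthonormal. Hence $s^2$ equals $2k$ plus the sum over
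$l,m$ of the joint cumulants of $(z_l,z_l,z_m,z_m)$. Each cumulant is $8$ times a
sum of six traces of products of $A_l,A_l,A_m,A_m$. These matrices have
non-negative entries and norm at most $C/\sqrt n$, so each trace lies in $[0,C/n]$.

We apply (F2) to $g(e)=|z|^2$, a polynomial of degree four. Its Hermite expansion
gives $\E|\nabla g|^2\le4s^2$. Moments of Gaussian polynomials of bounded degree
are equivalent (Janson, 1997, Chapter 5), so $(\E|\nabla g|^4)^{1/4}\le Cs$. Next,
\[
\nabla^2g=8\sum_lA_lee^TA_l+4\sum_lz_lA_l .
\]
The first sum has norm $\sup_{|u|=1}|\sum_lu_lA_le|^2$. The vector
$\sum_lu_lA_le$ is a restriction of the convolution of $e$ with a sequence of
squared norm at most $C/n$. The second sum is a Toeplitz matrix. Therefore
\[
\|\nabla^2g\|\le C\sup_\omega\frac1n\Big|\sum_te_t\exp(it\omega)\Big|^2
+4\sup_\omega\Big|\sum_l\frac{z_l\cos l\omega}{\sqrt{n-l}}\Big| .
\]
Both suprema are of trigonometric polynomials of degree less than $n$. By
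Bernstein's inequality, each is at most twice the maximum over $8n$ equally
spaced frequencies. At each frequency we have a quadratic form in $e$ with trace
and Frobenius norm bounded by $C$. Thus (F1) and a union bound give
$(\E\|\nabla^2g\|^4)^{1/4}\le C\log n$, and (F2) gives the claim.
\end{proof}

\paragraph{Proof of Theorem \ref{T1}.}
Part (a) is Lemma~\ref{LC}(i). In (b) we may assume $k\Lambda^2\le n$, as the
bound is trivial otherwise. By Lemma~\ref{LD} and Chebyshev's inequality,
$|z|^2\le2k$ with probability at least $1-C/k$. When this and (a) hold,
\[
\big||\hat z|^2-|z|^2\big|\le2|x^Tz|+2|z||w|+2|x|^2+2|w|^2\le C\Lambda(1+k/\sqrt n).
\]
The same bound then holds for $\big|Q_{LB}(\bL)-|z|^2\big|$. The density of
$\Nor(k,s^2)$ is at most $k^{-1/2}$. By Lemma~\ref{LD}, the Kolmogorov distance
between $Q_{LB}(\bL)$ and $\Nor(k,s^2)$ is thus at most
$C\Lambda(k^{-1/2}+\sqrt{k/n})$. Finally, $\Nor(k,s^2)$ is within $Ck/n$ of
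$\Nor(k,2k)$, which is within $C/\sqrt k$ of $\chi^2_{k-\eta}$ by the
Berry--Esseen theorem.\qed

\section*{Appendix B}

Here constants may also depend on $c_0$. We use Lemma~\ref{LC} with
$\delta=c_0$, so that $\Lambda\le C\log n$.

\paragraph{Proof of Theorem \ref{T2}.}
Put $\vartheta=(s,\beta)$, $\Sigma_\vartheta=s\Gamma_\beta$ and
$\vartheta_0=(1,\beta_0)$. On $\mathcal K$ we have $c\le f_\beta\le C$. Near
$\beta_0$, the first three derivatives of $f_\beta$ in $\beta$ are bounded
uniformly in the frequency and the periods. The corresponding bounds hold for
$\Gamma_\beta$ in operator norm.

\emph{Step 1 (rate of the estimator).} Let
$d=n^{-1/2}\|\Sigma_\vartheta-\Sigma_0\|_F$. The diagonal entries of the two
matrices differ by at most $d$. Their correlation matrices therefore differ by at
most $C\sqrt n\,d$ in Frobenius norm, and \eqref{ident} gives
$|\beta-\beta_0|\le Cd$. Comparing the diagonals again and using \eqref{lip}
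gives $|s-1|\le Cd$. Hence
\begin{equation}\label{sep}
\|\Sigma_\vartheta-\Sigma_0\|_F\ge c\sqrt n\,|\vartheta-\vartheta_0| .
\end{equation}
Put $D_0=I$. Letting $\vartheta\to\vartheta_0$ in \eqref{sep} shows that the Gram
matrix of $D_0,\dots,D_\eta$ has eigenvalues in $[cn,Cn]$. Since $2n\Fi_n$ is a
Schur complement of it, the eigenvalues of $\Fi_n$ lie in $[c,C]$.

With probability tending to one, $\hat\sigma^2\le C$ and so $\|W\|\le C$.
Lemma~\ref{LC}(ii) and \eqref{sep} then show that $h=\hat\vartheta-\vartheta_0$
satisfies $|h|\le C\sqrt{\Lambda/n}$. In particular, for large $n$, $\hat\beta$
is interior and $\|W\|\le1/2$.

\emph{Step 2 (linearization).} The likelihood equations read
\[
\tr\{N_j(\hat\vartheta)(ee^T-I-W)\}=0,\qquad
N_j(\vartheta)=R_0^T\Sigma_\vartheta^{-1}(\partial_j\Sigma_\vartheta)\Sigma_\vartheta^{-1}R_0
\qquad(0\le j\le\eta).
\]
In operator norm,
$N_j(\hat\vartheta)=D_j+\sum_ih_i\,\partial_iN_j(\vartheta_0)+O(|h|^2)$ and
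$W=\sum_ih_iD_i+O(|h|^2)$. Also
$\tr\{\partial_iN_j(\vartheta_0)(ee^T-I)\}=O_p(\sqrt n)$. It follows that
\[
\tr\Big\{D_j\Big(ee^T-I-\sum_ih_iD_i\Big)\Big\}=O_p(\Lambda).
\]
Thus $W$ is, up to $O_p(\Lambda/n)$ in operator norm, the Frobenius projection of
$ee^T-I$ on the span of the $D_j$. In the basis $I,K_1,\dots,K_\eta$, with
$U_a=e^TK_ae/(2\sqrt n)$, this says
\[
W=\frac{|e|^2-n}{n}\,I+\frac1{\sqrt n}\sum_a(\Fi_n^{-1}U)_aK_a+O_p(\Lambda/n).
\]
Since $(\bX_n)_{la}=-\tr(A_lK_a)/\sqrt n$, Lemma~\ref{LC}(iii) gives
\[
|\hat z-F|=O_p(\Lambda\sqrt{k/n}),\qquad F=z+\bX_n\Fi_n^{-1}U .
\]

\emph{Step 3 (normal approximation).} We have $\Cov z=I_k$, $\Cov U=\Fi_n$ and
$\Cov(z,U)=-\bX_n$. Hence $\Cov F=V_n$. In particular $0\le V_n\le I_k$, and
$I_k-V_n$ has rank at most $\eta$. Each $F_l$ is a centred quadratic form whose
matrix has norm at most $C/\sqrt n$.

Add to $F$ an independent standard Gaussian vector on the range of $I_k-V_n$,
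multiplied by $\epsilon\le1$. The covariance matrix of the sum has eigenvalues in
$[\epsilon^2,2]$. By (F3),
\[
d_W(F,\Nor(0,V_n))\le2\epsilon\sqrt\eta+C\epsilon^{-2}k/\sqrt n .
\]
Taking $\epsilon=(k^2/n)^{1/6}$ and an optimal coupling proves (a).

\emph{Step 4 (short periods).} Let $\bar S$ be the largest period. The norm
$\sum_j(1+j/\bar S)|c_j|$ on power series $\sum_jc_j\zeta^j$ is
submultiplicative. Working factor by factor, we see that it is at most $C$ for
$\Psi=\Psi_{\beta_0}=\sum_j\Psi_j\zeta^j$, for $1/\Psi$, and for $\psi_a$.

Separating the presample errors gives $\Gamma_{\beta_0}=TT^T+HH^T$, where
$T=\Psi(J)$ and $H_{tj}=\Psi_{t+j}$ for $1\le t\le n$, $j\ge0$. The operator
norms of $T$, $T^{-1}$, $H$ and $\partial_aH$ are at most $C$, and
$\|H\|_F^2\le\sum_jj\Psi_j^2\le C\bar S$. Lemma~\ref{LA}(i) gives
$\|R_0^{-1}T-I\|_F\le C\bar S^{1/2}$. Put $M_a=\psi_a(J)+\psi_a(J)^T$. Since
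$\partial_a(TT^T)=TM_aT^T$ and $\tr M_a=0$,
\[
\|K_a-M_a\|_F\le\|D_a-M_a\|_F\le C\bar S^{1/2}.
\]
Hence $\Fi_n=\Fi+O((\bar S/n)^{1/2})$. By Bessel's inequality, column $a$ of
$\bX_n$ is within $C(\bar S/n)^{1/2}$ of $(-\sqrt{1-l/n}\,\psi_{a,l})_{l\in\bL}$.
This proves (b).\qed

\paragraph{Proof of Corollary \ref{C1}.}
By passing to subsequences, it suffices to treat constant $k$ and $k\to\infty$.
The matrix $D_a$ evaluated at $\hat\beta$ is
$\hat GR_0^{-1}(\partial_a\Sigma_{\hat\vartheta})R_0^{-T}\hat G^T$. By Step 1 and
Lemma~\ref{LC}(iii), it differs from $D_a$ by $O_p(\sqrt\Lambda)$ in Frobenius
norm. So $\hat V_n$ is defined with probability tending to one, and
$\|\hat V_n-V_n\|\to0$ in probability.

If $k$ is constant, we may assume that $V_n$ converges. The limit has at least
$k-\eta\ge1$ unit eigenvalues. The limit law of $Q_{LB}(\bL)$ given by
Theorem~\ref{T2} then has a continuous distribution function, strictly increasing
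on $(0,\infty)$, and the claim follows.

If $k\to\infty$, then $(Q_{LB}(\bL)-k)/\sqrt{2k}$ is asymptotically standard
normal. This follows from Theorem~\ref{T2} when $k\le n^{1/3}$ and from
Theorem~\ref{T1} otherwise. Since $\hat q$ lies between the $1-\alpha$ quantiles
of $\chi^2_{k-\eta}$ and $\chi^2_k$, the claim follows again.\qed

\section*{Appendix C}

\paragraph{Proof of Theorem \ref{T3}.}
Put $N=n^{1/100}$ and $m=\lceil N^2\rceil$, so that $\mu_n=\frac14\sqrt{\log N}$.
Inequalities between random quantities are understood to hold with probability
tending to one. We have $\|\Sigma_0-I\|\to0$ and
$\|\Sigma_0-I\|_F\le C\sqrt{\log n}$. By Lemma~\ref{LA}(i),
$\|R_0-I\|_F\le C\sqrt{\log n}$, and hence
\begin{equation}\label{RA}
\|R_0^TA_lR_0-A_l\|_F\le C\sqrt{(\log n)/n}\qquad(l\le(1-\tau)n).
\end{equation}

For an autoregressive polynomial
$\phi(\zeta)=1-\phi_1\zeta-\phi_2\zeta^2=(1-a_1\zeta)(1-a_2\zeta)$ in the model, let
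\[
\mathcal V_a=\{(v_h)_{h\ge1}:\ v_h=\phi_1v_{h-1}+\phi_2v_{h-2}\text{ for }h\ge3\}\subset\ell^2,
\]
and let $\Pi_a$ be the orthogonal projection on this plane. The autocovariances at
positive lags of any ARMA$(2,2)$ model with polynomial $\phi$ form an element of
$\mathcal V_a$. The $j$th coefficient of $1/\phi$ has modulus at most
$(j+1)(1-1/N)^j$, so
\begin{equation}\label{decay}
|v_h|\le C(|v_1|+|v_2|)\,h\exp(-h/N)\qquad(v\in\mathcal V_a).
\end{equation}

\emph{Step 1 (the fit is close to white noise).} Write the autocovariances of a
model as $1+g_0,g_1,g_2,\dots$. Let $\mathcal C$ be the class of models with
$\beta\in\mathcal B_\delta$ and $\max(|g_0|,|g_1|,|g_2|)\le N^5/\sqrt n$. By
\eqref{decay},
\begin{equation}\label{small}
\sum_{h\ge0}(1+h)|g_h|\le\epsilon_n:=CN^8/\sqrt n\quad\text{on }\mathcal C,
\qquad n\epsilon_n^3\to0 .
\end{equation}
From $\ell(\hat\Sigma)\ge\ell(I)$ we get $\log\det\hat\Sigma\le|Y|^2-n\le n$. Also
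$\det\Gamma_{\hat\beta}\ge1$, because it is a product of one-step prediction
variances. Thus $\hat\sigma^2\le3$ and $\|\hat\Sigma\|\le CN^4$.
Lemma~\ref{LC}(ii) now gives $\|\hat\Sigma-I\|_F\le CN^4\sqrt{\log n}$, so the fit
belongs to $\mathcal C$.

\emph{Step 2 (quadratic expansion).} Let $T_0=I$ and $T_h=J^h+(J^h)^T$. By (F1)
and the bound on $\|\Sigma_0-I\|_F$,
\[
|Y^TT_hT_jY-\tr(T_hT_j)|\le C\sqrt{n\log n}\qquad(0\le h,j<n).
\]
For $\Sigma=I+F$ in $\mathcal C$, with $F=\sum_{h<n}g_hT_h$, this gives
$Y^TF^2Y=\tr F^2+o(1)$. Expanding $\log\det(I+F)$ and $(I+F)^{-1}$ to second
order leaves a remainder $O(n\epsilon_n^3)$. Hence
\[
\ell(\Sigma)-\ell(I)=\tfrac12(Y^TFY-\tr F)-\tfrac14\tr F^2+o(1).
\]
Put $v=\sqrt n\,(g_h)_{h\ge1}$. Put $y_h=n^{-1/2}\sum_{t>h}Y_tY_{t-h}$ for
$h\le m$, and $y_h=0$ otherwise. By \eqref{decay} and \eqref{small}, uniformly on
$\mathcal C$,
\begin{equation}\label{quad}
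\ell(\Sigma)-\ell(I)=\Big\{\frac{g_0}2(|Y|^2-n)-\frac n4g_0^2\Big\}
+\langle v,y\rangle-\frac12|v|^2+o(1).
\end{equation}
The term in braces is at most $(|Y|^2-n)^2/(4n)=O_p(1)$.

By (F3), the $z_h=e^TA_he$ with $h\in\{1,\dots,m\}\cup\bL$ can be coupled with
independent standard normal variables $\xi_h$, with Euclidean error $o_p(1)$. Let
$\xi=(\xi_1,\dots,\xi_m,0,\dots)$ and $\iota=(1,0,0,\dots)$. We have
$\tr(A_h\Sigma_0)=\sqrt{1-1/n}\,\mu_n\iota_h$. By \eqref{RA}, $Y^TA_hY-z_h$ has
variance at most $C(\log n)/n$. Therefore
\begin{equation}\label{couple}
|y-\xi-\mu_n\iota|=o_p(1).
\end{equation}

\emph{Step 3 (gain without a narrow peak).} For $2\le N'\le N$, let
$\mathcal A(N')$ consist of the real pairs $a$ with $|a_i|\le1-1/N$ and the
conjugate pairs with $|a_i|\le1-1/N'$. Identify $v\in\ell^2$ with
$\sum_hv_h\zeta^{h-1}$ in the Hardy space $H^2$. Then $\mathcal V_a$ consists of
the functions $p/\phi$ with $\deg p\le1$. This is the orthogonal complement of
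$b_aH^2$, where
\[
b_a(\zeta)=\prod_{i=1}^2\frac{\zeta-\bar a_i}{1-a_i\zeta}
\]
(Garcia, Mashreghi and Ross, 2016, Chapter 5). So $\Pi_a=I-M_aM_a^*$, where $M_a$
denotes multiplication by $b_a$, and
\begin{equation}\label{proj}
\|\Pi_a-\Pi_{a'}\|\le2\|b_a-b_{a'}\|_\infty,\qquad|\Pi_a\iota|^2=1-|a_1a_2|^2 .
\end{equation}
On the unit circle, each factor of $b_a$ equals
$\zeta\,\overline{(1-a_i\zeta)}/(1-a_i\zeta)$. Hence
$\|\Pi_a-\Pi_{a'}\|\le C\epsilon$ whenever $|a_i-a_i'|\le\epsilon(1-|a_i|)$ for
$i=1,2$ and $\epsilon\le1/2$. Split the roots according to the dyadic size of
$1-|a_i|$. To reach this accuracy we need at most $C\epsilon^{-2}\log^2N$ real
pairs and $C\epsilon^{-2}N'$ conjugate pairs. The unit vectors of
$\bigcup_{a\in\mathcal A(N')}\mathcal V_a$ are thus covered by
$C\epsilon^{-3}(N'+\log^2N)$ balls of radius $\epsilon$.

Dudley's inequality bounds the expected supremum of $\langle\xi,u\rangle$ over
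these vectors by a constant times the integral, in $\epsilon$, of the square root
of the logarithm of the covering number (Vershynin, 2018, Theorem 8.1.3). The
supremum is a $1$-Lipschitz function of $\xi$, so its variance is at most one.
Hence
\[
\sup_{a\in\mathcal A(N')}|\Pi_a\xi|\le C\sqrt{\log(N'+\log^2N)}+O_p(1).
\]
Take $N'=N^\gamma$ for a sufficiently small fixed $\gamma>0$, and then $N'=N$.
With \eqref{couple} and $\mu_n=\frac14\sqrt{\log N}$, we obtain
\begin{equation}\label{sup}
\sup_{a\in\mathcal A(N^\gamma)}|\Pi_ay|\le\tfrac12\sqrt{\log N},\qquad
\sup_{a\in\mathcal A(N)}|\Pi_ay|\le C\sqrt{\log N}.
\end{equation}
By \eqref{quad}, the models in $\mathcal C$ with $a\in\mathcal A(N^\gamma)$
satisfy, uniformly,
\begin{equation}\label{upper}
\ell(\Sigma)-\ell(I)\le\tfrac18\log N+O_p(1).
\end{equation}

\emph{Step 4 (gain with a narrow peak).} Let $r=1-1/N$ and
$\omega_j=\pi/3+jN^{-1/2}$ for $1\le j\le\sqrt N$. Let $u^j$ be the unit vector
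proportional to $(r^h\cos h\omega_j)_{h\ge1}$. It lies in $\mathcal V_a$ for the
pair $a=r\exp(\pm i\omega_j)$. We have $\sum_hr^{2h}\asymp N$ and
$|\sum_hr^{2h}\cos h\theta|\le C/|\sin(\theta/2)|$. It follows that
$|u^j_1|\le CN^{-1/2}$ and $|\langle u^i,u^j\rangle|\le CN^{-1/2}$ for $i\ne j$.
The coordinates of $u^j$ beyond $m$ have total squared norm at most $C\exp(-N)$
and can be neglected.

By Slepian's inequality (Vershynin, 2018, Theorem 7.2.1), the maximum of standard
normal variables with correlations at most $CN^{-1/2}$ stochastically dominates
that of variables with all correlations equal to $CN^{-1/2}$. For
$\lfloor\sqrt N\rfloor$ variables, the latter maximum is
$(1+o_p(1))\sqrt{\log N}$. Together with \eqref{couple} and \eqref{sup}, this gives
\[
\tfrac34\sqrt{\log N}\le t:=\max_j\langle y,u^j\rangle\le C\sqrt{\log N}.
\]
For the maximizing $j$, take $g_0=0$ and $v=tu^j$. By \eqref{decay}, the function
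$f(\omega)=1+2\sum_{h\ge1}g_h\cos h\omega$ is positive. By the recursion,
$|\phi|^2f$ is a trigonometric polynomial of degree at most two. Its
Fej\'er--Riesz factorization shows that $f$ is the symbol of an ARMA$(2,2)$ model
in $\mathcal C$. By \eqref{quad}, this model has
\[
\ell(\Sigma)-\ell(I)=\tfrac12t^2+o(1)\ge\tfrac9{32}\log N-o(1).
\]
This exceeds \eqref{upper}. The fitted pair $\hat a$ is therefore not in
$\mathcal A(N^\gamma)$, and so $1-|\hat a_1\hat a_2|^2\le4N^{-\gamma}$.

\emph{Conclusion.} Let $\hat v$ be the vector $v$ of the fitted model. From
$\ell(\hat\Sigma)\ge\ell(I)$, \eqref{quad} and \eqref{sup} we get
$|\hat v|^2\le C\log n$. For each $h$, the sequence
$(\hat v_h,\hat v_{h+1},\dots)$ belongs to $\mathcal V_{\hat a}$. Hence, by
\eqref{proj},
\[
\hat v_h^2\le|\Pi_{\hat a}\iota|^2|\hat v|^2\le CN^{-\gamma}\log n\qquad(h\ge1).
\]
By Step 1, $\|W\|\le1/2$. Lemma~\ref{LC}(ii), (iii) and \eqref{RA} give, uniformly
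in $l\in\bL$,
\begin{align*}
\hat z_l&=z_l+\tr\{A_l(\Sigma_0-\hat\Sigma)\}+O(n^{-1/2}\log n)\\
&=z_l+\mu_n\iota_l-\sqrt{1-l/n}\;\hat v_l+O(n^{-1/2}\log n).
\end{align*}
Since $k\le\log^3n$, the vector $\hat z$ is within $o_p(1)$ of
$(\xi_l+\mu_n\iota_l)_{l\in\bL}$. Thus $Q_{LB}(\bL)$ differs by
$o_p(\sqrt{k+\mu_n^2})$ from a chi-squared variable with $k$ degrees of freedom
and non-centrality $\mu_n^2\to\infty$. This proves the normal limit.

The critical value of the test is $k+O(\sqrt k)$. If $k=o(\log^2n)$, then
$\mu_n^2/\sqrt{2k+4\mu_n^2}\to\infty$, and the rejection probability tends to one.
If $k/\log^2n\to\kappa\in(0,\infty)$, then $(Q_{LB}(\bL)-k)/\sqrt{2k}$ converges to
a normal law with unit variance and mean $1/(1600\sqrt{2\kappa})>0$. The limiting
rejection probability then exceeds $\alpha$.\qed

\end{document}
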